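\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dtv}{d_{\mathrm{TV}}^{\mathrm{wc}}}
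\providecommand{\llbracket}{\mathopen{[\mkern-2.7mu[}}
\providecommand{\rrbracket}{\mathclose{]\mkern-2.7mu]}}

\title{Connected partitions for $k$-block averaging kernels:\\
Cheeger's inequality without the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a finite, ergodic and reversible Markov kernel with
stationary distribution $\pi$, and let $G_{\cO}$ redraw the state from
$\pi$ within its block of a partition $\cO$.  We study how fast
$G_{\cO}P$ can converge when the $k$ blocks must have nearly equal mass
and be connected by moves of $P$, so that a local search can compute
each conditional distribution.  We give a randomized construction for
which the $k-1$ nontrivial eigenvalues of the averaged kernel nearly
coincide, at a value determined by a cut.  For a general chain of
conductance $\Phi$, it gives spectral gap at least
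$(1-\varepsilon)\Phi$, in place of the $\Phi^2/2$ of Cheeger's
inequality.  The number of blocks may be as large as $1/\max_x\pi(x)$
divided by a polynomial in the mixing time, the degree, $1/\varepsilon$
and $\log k$.  The bound also holds for the conductance of sets of mass
at most $1/k$, and then the constant $1$ is sharp.  For single-site
dynamics of a spin system, no assumption on mixing is needed, and
connected blocks asymptotically attain the best gap of any balanced
partition.  Finally, among balanced blocks of small radius, the best
gap asymptotically equals the largest cross-block flow, up to a factor
of four in the radius.  This turns the reverse normalized-cut objective
of Choi and Wang into a total-variation guarantee.
\end{abstract}

\tableofcontents

\section{Introduction}

A slowly mixing Markov chain can be accelerated by resampling its state
inside the blocks of a partition.  Suppose that $P$ is an ergodic kernel
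on a finite set, reversible with respect to $\pi$.  Given a partition
$\cO=\{O_1,\ldots,O_k\}$, the Gibbs kernel $G_{\cO}$ replaces a state in
$O_j$ by a draw from $\pi(\,\cdot\mid O_j)$, and one runs $G_{\cO}P$ or
$A_{\cO}=(P+G_{\cO})/2$ in place of $P$.  This is useful only if the
blocks are simpler than the whole space.  We impose two requirements to
that end.  The blocks should be many and \emph{balanced}, so that none
holds much of the mass.  They should also be \emph{connected} by moves
of $P$.  Given a membership test, a search from the current state then
lists its block, and the identity $\pi(y)/\pi(x)=P(x,y)/P(y,x)$ along
the search gives the conditional distribution.  We ask how much
acceleration such partitions can always provide.

\citet{CLW} show that averaging never decreases the spectral gap, and
obtain polynomial mixing in a Curie--Weiss example; \citet{ChoiStar}
treats an Ising star.  \citet{LC1,LC2} optimize one-step distances to
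stationarity over partitions.  Our starting point is \citet{CW}, who
identify Frobenius objectives with normalized cuts to be
\emph{maximized}, and round bottom eigenfunctions to find large cuts.
They observe that unconstrained rounding can put almost all the mass in
one block, that their objectives carry no general total-variation
guarantee, and that applications need blocks which can be sampled
without listing the whole space.  Later, \citet{CWBregman} prove that
averaging does not increase the Frobenius distance at any time, and
optimize a bound that depends only on the block masses.  None of these
results gives a quantitative speedup for a general chain with small,
connected blocks.

We prove such a speedup.  If $P$ has conductance $\Phi$, its spectral
gap may be of order $\Phi^2$ \citep{LS,SJ}.  We construct $k$ balanced,
connected blocks for which the averaged chain has gap at least
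\[
    (1-\varepsilon)\Phi,
    \qquad\text{whenever}\qquad
    k\leq\frac{1}{\pi_{\max}\cdot
      \operatorname{poly}(\tmix,\Delta,\log k,1/\varepsilon)}.
\]
Here $\pi_{\max}=\max_x\pi(x)$, $\tmix$ is the mixing time of $P$, and
$\Delta$ is the largest number of neighbors of a state.  Balance alone
forces $k=O(1/\pi_{\max})$.  For a rapidly mixing local chain with
uniform $\pi$ on an exponentially large space, the blocks can thus have
polynomial size.

Without connectivity, random labels already give a large gap; see
Lemma~\ref{lem:labels}.  That fact is in the spirit of the speedups by
random bijections and matchings of \citet{CD} and \citet{HSS}.  Our task
is to make the label classes connected.  We label small trees instead
of single states, and join trees with the same label by paths.  These
paths cut through other trees.  The main step is to choose disjoint
paths for different labels so that every class loses very little.

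Random walks are used to find disjoint paths in expanders by
\citet{BFU}, and to find large minors by \citet{KS} and \citet{KN}.
\citet{CN} show that an expander contains every graph up to a certain
size as a minor.  We borrow the use of random paths from this
literature.  A minor, however, records only which connected sets are
adjacent.  Here the sets must cover the space and balance an arbitrary
measure, and their matrix of stationary flows must be controlled in
operator norm.

Our results are the following.

\begin{itemize}
    \item Theorem~\ref{thm:main} converts a spanning forest of small
    depth into balanced, connected blocks for which all nontrivial
    eigenvalues of the averaged kernel nearly coincide.  As a result,
    for balanced blocks of small radius, the maximal cross-block flow
    determines the optimal gap (Corollary~\ref{cor:flat}).

    \item Theorem~\ref{thm:cheeger} gives gap at least
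    $(1-\varepsilon)\Phi(1/k)$ for a general reversible chain, where
    $\Phi(1/k)\geq\Phi$ is the conductance of sets of mass at most
    $1/k$.  Proposition~\ref{prop:sharp} shows that the constant is
    sharp and that blocks of polynomial size can be necessary.

    \item Theorem~\ref{thm:spin} treats single-site dynamics for an
    arbitrary positive target on $\llbracket q\rrbracket^d$, however
    slowly it mixes.  Connected blocks achieve a gap asymptotically
    equal to the stationary probability of moving, and no balanced
    partition does asymptotically better.
\end{itemize}

Section~\ref{sec:prelim} collects notation and elementary bounds.
Section~\ref{sec:link} gives the construction and its guarantee.
Sections~\ref{sec:general} and~\ref{sec:spin} apply it to general chains
and to spin systems, and Section~\ref{sec:limits} discusses its
limitations.

\section{Preliminaries}
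\label{sec:prelim}

We write $\llbracket k\rrbracket=\{1,\ldots,k\}$.  Logarithms are
natural, $|g|$ is the Euclidean norm of a vector $g$, and $\|\cdot\|$
without a subscript is an operator norm.

\subsection{Reversible kernels and conductance}

Throughout, $\X$ has $n\geq3$ states and $P$ is ergodic and reversible
with respect to $\pi$.  Distinct states $x,y$ are \emph{neighbors} if
$P(x,y)>0$.  Connectedness refers to this graph, whose maximum degree is
$\Delta\geq2$.  Put
\[
    \cQ(A,D):=\sum_{x\in A,\,y\in D}\pi(x)P(x,y),
    \qquad
    \cE(f):=\langle f,(I-P)f\rangle_\pi .
\]
The conductance profile and the conductance are
\[
    \Phi(s):=\min_{0<\pi(S)\leq s}\frac{\cQ(S,S^c)}{\pi(S)},
    \qquad
    \Phi:=\Phi(1/2).
\]
For a kernel $K$, let
$\dtv(K,t):=\max_x\|K^t(x,\cdot)-\pi\|_{\mathrm{TV}}$.  Let $\tmix$ be
the first $t$ with $\dtv(P,t)\leq1/4$.

\subsection{Gibbs kernels, their gap, and cross-block flow}

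For a partition $\cO$ into $k\geq2$ blocks, $G_{\cO}$ is the orthogonal
projection of $\ell^2(\pi)$ onto the block-constant functions.  Let
$\Pi$ be the projection onto constants and $Q_{\cO}:=G_{\cO}-\Pi$.
Define
\[
    \gap(\cO):=\min_{f}\frac{\cE(f)}{\Var_\pi(f)},
    \qquad
    \kappa(\cO):=\sum_{j=1}^k\cQ(O_j,O_j^c),
\]
where $f$ ranges over nonconstant block-constant functions.  Thus
$\gap(\cO)$ is the spectral gap of the chain of block labels under
$G_{\cO}P$.  The \emph{cross-block flow} $\kappa(\cO)$ is the
probability that a stationary step of $P$ changes block.  We call $\cO$
\emph{$\eta$-balanced} if $|k\pi(O_j)-1|\leq\eta$ for all $j$.

\begin{lemma}[Elementary bounds]
\label{lem:basic}
\leavevmode
\begin{enumerate}
    \item[(a)] $\gap(\cO)\leq\kappa(\cO)/(1-\max_j\pi(O_j))$.
    \item[(b)] If $\cO$ is $\frac12$-balanced, then
    $\dtv(G_{\cO}P,t)\leq\sqrt k\,\|Q_{\cO}PQ_{\cO}\|^{t-1}$ for
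    $t\geq1$.
    \item[(c)] The spectral gap of $A_{\cO}$ is at least $\gap(\cO)/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sum over $j$ the inequality
$\cE(\1_{O_j})\geq\gap(\cO)\pi(O_j)(1-\pi(O_j))$.

For (b), note that
$(G_{\cO}P)^t-\Pi=(Q_{\cO}PQ_{\cO})^{t-1}Q_{\cO}P$.  This operator maps
a function bounded by one to a block-constant function $u$ with
$\|u\|_\pi\leq\|Q_{\cO}PQ_{\cO}\|^{t-1}$.  Every block has mass at least
$1/(2k)$, so $\max_x|u(x)|\leq\sqrt{2k}\,\|u\|_\pi$.  The
total-variation distance is half the supremum of such values.

For (c), let $f$ be centered and write $G=G_{\cO}$.  Since
$\cE(u)\leq2\|u\|_\pi^2$ for all $u$,
\[
    \gap(\cO)\|Gf\|_\pi^2\leq\cE(Gf)\leq2\cE(f)+4\|f-Gf\|_\pi^2 .
\]
As $\gap(\cO)\leq2$, we obtain
\[
    \gap(\cO)\|f\|_\pi^2\leq6\bigl(\cE(f)+\|f-Gf\|_\pi^2\bigr)
    =12\langle f,(I-A_{\cO})f\rangle_\pi. \qedhere
\]
\end{proof}

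\subsection{Shallow sets and routings}

A rooted tree in the graph of $P$ is \emph{$\ell$-shallow} if every path
to its root has at most $\ell$ states.  A set of states is
$\ell$-shallow if it is the vertex set of such a tree.  In particular,
it is then connected.

A \emph{routing of length $\ell$ and load $\rho$} assigns to each
ordered pair $(x,y)$ a random connected set $\Gamma_{xy}$, containing
$x$ and $y$ and having at most $\ell$ states, such that
\begin{equation}
    \sum_{x,y\in\X}\pi(x)\pi(y)\,\PP(z\in\Gamma_{xy})\leq\rho
    \qquad\text{for every }z\in\X.
    \label{eq:load}
\end{equation}
Necessarily $\rho\geq\pi_{\max}$, and every breadth-first spanning tree
is $\ell$-shallow.  Routings resemble the multicommodity flows of
\citet{Sinclair}, except that the load at $z$ is not compared with
$\pi(z)$.  A routing may therefore pass through very unlikely states.

\subsection{A concentration inequality}

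We use the matrix Freedman inequality \citep[Corollary~1.3]{Tropp}.  Let
$D_1,\ldots,D_N$ be real $m\times m$ martingale differences with
$\|D_a\|\leq R$.  Let $V$ be the larger of
$\|\sum_a\E_{a-1}D_aD_a^\top\|$ and $\|\sum_a\E_{a-1}D_a^\top D_a\|$,
where $\E_{a-1}$ conditions on the past.  Then, for $t,v>0$,
\begin{equation}
    \PP\Bigl(\Bigl\|\sum_aD_a\Bigr\|\geq t,\ V\leq v\Bigr)
    \leq2m\exp\Bigl(-\frac{t^2/2}{v+Rt/3}\Bigr).
    \label{eq:freedman}
\end{equation}
In particular, suppose that $\sigma_a$ are independent and uniform on
$\llbracket k\rrbracket$, and that $w_a\in[0,R]$ have sum at most $w$.
Taking $m=1$ and $v=Rw/k$ gives, for $0<\delta\leq1$,
\begin{equation}
    \PP\Bigl(\Bigl|\sum_{a:\sigma_a=j}w_a-\frac1k\sum_aw_a\Bigr|
       \geq\frac{\delta w}{k}\Bigr)
    \leq2\exp\Bigl(-\frac{\delta^2w}{3kR}\Bigr).
    \label{eq:bernstein}
\end{equation}

\section{Linking cells into connected blocks}
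\label{sec:link}

In this section, fix $k\geq2$, $\eta\in(0,1/2]$, and a routing of length
$\ell$ and load $\rho$.  Set
\begin{equation}
    \lambda:=\log(2k),\quad
    B:=\frac{10^4\ell\Delta\lambda}{\eta},\quad
    \mu:=\frac1{kB^2},\quad
    \tau:=\frac{\mu}{B^3},\quad
    \theta:=\frac{4\ell\Delta}{B},\quad
    \zeta:=\frac{\eta}{10}.
    \label{eq:parameters}
\end{equation}
We assume throughout the section that
\begin{equation}
    k\rho B^6\leq1,
    \qquad\text{equivalently}\qquad
    \rho\leq\tau/B.
    \label{eq:assumption}
\end{equation}
In particular $\pi_{\max}\leq\mu$.  A spanning forest is
\emph{admissible} if each of its trees is $\ell$-shallow and has mass at
least $\mu$.

\subsection{Cells, shadows and links}

\begin{lemma}[Cells]
\label{lem:cells}
An admissible forest can be cut into $\ell$-shallow subtrees with masses
in $[\mu,2\Delta\mu]$.
\end{lemma}

\begin{proof}
Treat each tree separately.  While its remaining part has mass at least
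$\mu$, take a deepest vertex whose remaining subtree has mass at least
$\mu$, and detach that subtree.  Its mass is at most
$\Delta\mu+\pi_{\max}\leq(\Delta+1)\mu$.  A nonempty final remainder has
mass less than $\mu$ and is adjacent to the last subtree detached.
Merge the two; the result has mass at most
$(\Delta+2)\mu\leq2\Delta\mu$.  Root each piece at its highest state.
\end{proof}

We call these subtrees \emph{cells}, and write $\cC$ for the partition
they form.  In the rest of this section, ancestors and descendants are
taken within a cell, and a state counts as its own ancestor and
descendant.  Let $T_x$ be the set of descendants of $x$.  Call $x$
\emph{heavy} if $\pi(T_x)\geq\tau$, and \emph{light} otherwise.  The
root of a cell is heavy, and so is every ancestor of a heavy state.
Define the \emph{shadow}
\[
    \sh(x):=\begin{cases}
        T_x,&x\text{ light},\\
        \text{the cell containing }x,&x\text{ heavy},
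    \end{cases}
    \qquad
    \sh(S):=\bigcup_{x\in S}\sh(x).
\]
The shadow of $x$ contains every state that a cell may lose when another
block takes $x$.

For a cell $C$, draw $X_C\sim\pi(\,\cdot\mid C)$ and $Y\sim\pi$
independently.  The \emph{link} $W_C$ from $C$ to $Y$ is the union of
$\Gamma_{X_CY}$ and the set of light ancestors of $X_C$.  It is
connected and has at most $2\ell$ states.  Put
$d_C:=\E\,\pi(\sh(W_C))$.

\begin{lemma}[Links are sparse]
\label{lem:sparse}
For every $z\in\X$,
\begin{equation}
    \sum_{C}\PP(z\in W_C)\leq\frac{2}{B^3},
    \qquad
    \sum_{C}\PP(z\in\sh(W_C))\leq\theta .
    \label{eq:sparse}
\end{equation}
Moreover, $\sum_Cd_C\leq\theta$, and $d_C\leq\theta/(kB)$ for every $C$.
\end{lemma}

\begin{proof}
Cells have mass at least $\mu$, so \eqref{eq:load} gives
$\sum_C\PP(z\in\Gamma_{X_CY})\leq\rho/\mu$.  For heavy $z$, this bounds
the first sum in \eqref{eq:sparse}.  A light state $z$ in a cell $C$ is
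an ancestor of $X_C$ with probability $\pi(T_z)/\pi(C)\leq\tau/\mu$.
Hence the first sum is always at most $(\rho+\tau)/\mu\leq2/B^3$.

Since $\sum_{x\in C}\pi(T_x)\leq\ell\pi(C)$, a cell has at most
$2\ell\Delta\mu/\tau$ heavy states.  If $z\in\sh(x)$, then $x$ is a
light ancestor of $z$ or a heavy state of its cell.  The second sum is
therefore at most
\[
    \ell\cdot\frac2{B^3}
    +\frac{2\ell\Delta\mu}{\tau}\cdot\frac\rho\mu
    \leq\frac{2\ell}{B^3}+\frac{2\ell\Delta}{B}\leq\theta .
\]
Averaging over $z\sim\pi$ gives $\sum_Cd_C\leq\theta$.  Finally, a link
meets at most $2\ell$ cells, so $d_C\leq4\ell\Delta\mu=\theta/(kB)$.
\end{proof}

\subsection{The linking algorithm}

The construction is given in Algorithm~\ref{alg:link}.  Its second step
produces the desired spectrum.  The last two steps make the label
classes connected while changing them very little.

\begin{algorithm}[H]
\caption{Connected partition by linking}
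\label{alg:link}
\begin{enumerate}
    \item \emph{Cells.} Cut an admissible forest into cells as in
    Lemma~\ref{lem:cells}.

    \item \emph{Labels.} Give the cells independent uniform labels
    $\sigma(C)\in\llbracket k\rrbracket$.  Let $A_j$ be the union of the
    cells with label $j$.

    \item \emph{Skeletons.} For $j=1,\ldots,k$ in turn, draw $Y\sim\pi$
    and a link to this same $Y$ from every cell with label $j$.  Let $S$
    be the union of these links.  Repeat the whole draw until $S$ is
    disjoint from $S_1,\ldots,S_{j-1}$ and $\pi(\sh(S))\leq8\theta/k$.
    Set $S_j:=S$.

    \item \emph{Attachment.} If a state has an ancestor on a skeleton,
    and the nearest such ancestor lies in $S_j$, put the state in $O_j$.
    Let $R_C$ be the set of remaining states of a cell $C$.
    \begin{enumerate}
        \item If no heavy state of $C$ is on a skeleton, put $R_C$ in
        $O_{\sigma(C)}$.
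        \item Otherwise, take a heavy skeleton state of least depth in
        $C$, and put $R_C$ in the block of that state.
    \end{enumerate}
    Return $\widehat{\cO}=\{O_1,\ldots,O_k\}$.
\end{enumerate}
\end{algorithm}

We analyze steps 2--4 in order.  Write $\kappa:=\kappa(\cC)$.

\begin{lemma}[Random labels]
\label{lem:labels}
With probability at least $3/4$, the following hold for all
$j\in\llbracket k\rrbracket$ and all $g\in\mathbb R^k$ with
$\sum_ig_i=0$:
\begin{gather}
    |k\pi(A_j)-1|\leq\zeta,
    \qquad
    \sum_{C:\sigma(C)=j}d_C\leq\frac{2\theta}{k},
    \label{eq:label-mass}\\
    \Bigl|k\sum_{i,i'}\cQ(A_i,A_{i'})g_ig_{i'}-(1-\kappa)|g|^2\Bigr|
    \leq3\zeta|g|^2 .
    \label{eq:label-form}
\end{gather}
\end{lemma}

\begin{proof}
List the cells as $C_1,\ldots,C_N$.  Put $\sigma_a=\sigma(C_a)$,
$p_a=\pi(C_a)$ and $q_{ab}=\cQ(C_a,C_b)$.  Then $q_{ab}=q_{ba}$,
$\sum_bq_{ab}=p_a\leq p:=2\Delta\mu$, and $\sum_aq_{aa}=1-\kappa$.  By
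\eqref{eq:parameters},
\begin{equation}
    \frac{\zeta^2}{kp}=\frac{\eta^2B^2}{200\Delta}\geq10^5\lambda,
    \qquad
    \frac B3\geq10^3\lambda .
    \label{eq:exponents}
\end{equation}
Apply \eqref{eq:bernstein} to the weights $p_a$ and to the weights
$q_{aa}$, with $(w,R,\delta)=(1,p,\zeta)$.  Apply it also to the weights
$d_{C_a}$, with $(w,R,\delta)=(\theta,\theta/(kB),1)$.  Outside an event
of probability $6ke^{-10^3\lambda}$, we obtain \eqref{eq:label-mass} and
\begin{equation}
    \Bigl|k\sum_{a:\sigma_a=j}q_{aa}-(1-\kappa)\Bigr|\leq\zeta
    \qquad\text{for all }j.
    \label{eq:diagonal}
\end{equation}

For the off-diagonal terms, let $e_1,\ldots,e_k$ be the standard basis
and set
\[
    \xi_a:=e_{\sigma_a}-\tfrac1k\1,
    \qquad
    z_a:=\sum_{b<a}q_{ab}\xi_b,
    \qquad
    M:=\sum_a\xi_az_a^\top .
\]
The matrices $D_a=\xi_az_a^\top$ are martingale differences.  Since
$|\xi_a|\leq1$ and $|z_a|\leq p_a$, we have $\|D_a\|\leq p$.  As
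$\E\,\xi_a\xi_a^\top\preceq I/k$,
\[
    \Bigl\|\sum_a\E_{a-1}D_aD_a^\top\Bigr\|
    \leq\frac1k\sum_ap_a^2\leq\frac pk .
\]
Also $\E_{a-1}D_a^\top D_a\preceq z_az_a^\top$.  For any
$u\in\mathbb R^k$ with average entry $\bar u$, the Cauchy--Schwarz
inequality gives
\[
    \sum_a(z_a^\top u)^2
    \leq p\sum_{a,b}q_{ab}(\xi_b^\top u)^2
    =p\sum_j\pi(A_j)(u_j-\bar u)^2 .
\]
Under \eqref{eq:label-mass}, the right side is at most $(2p/k)|u|^2$.
We apply \eqref{eq:freedman} with $v=2p/k$ and $t=\zeta/k$.  The
probability that \eqref{eq:label-mass} holds and $\|M\|\geq\zeta/k$ is
then at most $2k\exp(-\zeta^2/(5kp))$.  By \eqref{eq:exponents}, the
total failure probability is at most $8ke^{-10^3\lambda}<1/4$.

If $\sum_ig_i=0$, then $g_{\sigma_a}=\xi_a^\top g$, and so
\[
    \sum_{i,i'}\cQ(A_i,A_{i'})g_ig_{i'}
    =\sum_aq_{aa}g_{\sigma_a}^2+2g^\top Mg .
\]
Now \eqref{eq:diagonal} and $\|M\|\leq\zeta/k$ give
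\eqref{eq:label-form}.
\end{proof}

To control the gap, we must bound the loss of each class separately.
Define the measures
\[
    \nu_i(D):=\pi(A_i\cap D)+\cQ(A_i,D),
    \qquad i\in\llbracket k\rrbracket .
\]
They satisfy $\nu_i\leq2\pi$ and $\nu_i(\X)=2\pi(A_i)$.

\begin{lemma}[Disjoint skeletons]
\label{lem:skeletons}
Fix labels satisfying \eqref{eq:label-mass}.  With probability at least
$3/4$, step 3 terminates and the set $U:=\bigcup_j\sh(S_j)$ satisfies
\begin{equation}
    \nu_i(U)\leq\frac{\zeta}{3k},
    \qquad
    \pi(\sh(S_i))\leq\frac{\zeta}{3k}
    \qquad\text{for all }i\in\llbracket k\rrbracket .
    \label{eq:damage}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf S_j$ denote one draw for label $j$, before the acceptance
test.  At most $2/(k\mu)=2B^2$ cells have label $j$, so
$|\mathbf S_j|\leq4\ell B^2$.  For $i\in\llbracket k\rrbracket$ and a
set $S$, define two nonnegative costs,
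\[
    c_i(S):=\frac{B}{8\ell}\sum_{z\in S}\PP(z\in\mathbf S_i),
    \qquad
    c_{k+i}(S):=\frac{k}{16\theta}\,\nu_i(\sh(S)).
\]
Every accepted set has all $2k$ costs at most one.  For $c_i$, this
follows from \eqref{eq:sparse} and the size bound.  For $c_{k+i}$, it
follows from $\nu_i\leq2\pi$ and the acceptance test.  Using
\eqref{eq:sparse} again,
\begin{equation}
    \sum_j\E\,c_i(\mathbf S_j)
    \leq\frac{B}{8\ell}\cdot\frac{2}{B^3}\,\E|\mathbf S_i|\leq1,
    \qquad
    \sum_j\E\,c_{k+i}(\mathbf S_j)
    \leq\frac{k}{16}\,\nu_i(\X)\leq1 .
    \label{eq:mean-cost}
\end{equation}

We use an exponential potential, as in \citet{Raghavan}:
\[
    \Psi_j:=\sum_{a=1}^{2k}
    \exp\Bigl(\sum_{i\leq j}
       \bigl(c_a(S_i)-4\,\E\,c_a(\mathbf S_i)\bigr)\Bigr),
    \qquad\Psi_0=2k.
\]
If $\Psi_j\leq8k$, then \eqref{eq:mean-cost} and $\lambda\geq\log4$ give
\begin{equation}
    \sum_{i\leq j}c_a(S_i)\leq4+\log(8k)\leq5\lambda
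    \qquad\text{for all }a\in\llbracket2k\rrbracket .
    \label{eq:total-cost}
\end{equation}

Suppose that $S_1,\ldots,S_{j-1}$ have been chosen and
$\Psi_{j-1}\leq8k$.  By \eqref{eq:total-cost} for the cost $c_j$, the
draw $\mathbf S_j$ meets an earlier skeleton with probability at most
$40\ell\lambda/B<1/4$.  By \eqref{eq:label-mass} and Markov's
inequality, $\pi(\sh(\mathbf S_j))>8\theta/k$ with probability at most
$1/4$.  A draw is thus accepted with probability at least $1/2$.  Since
$e^c\leq1+2c$ on $[0,1]$, the accepted set satisfies
\[
    \E\bigl[e^{c_a(S_j)}\mid S_1,\ldots,S_{j-1}\bigr]
    \leq1+4\,\E\,c_a(\mathbf S_j)
    \leq\exp\bigl(4\,\E\,c_a(\mathbf S_j)\bigr).
\]
Hence $\Psi_j$, stopped when it first exceeds $8k$, is a nonnegative
supermartingale.  It exceeds $8k$ with probability at most $1/4$.
Otherwise all $k$ skeletons are found, and \eqref{eq:total-cost} gives
\[
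    \nu_i(U)\leq\frac{80\lambda\theta}{k}
    =\frac{0.032\,\eta}{k}\leq\frac{\zeta}{3k}.
\]
The second bound in \eqref{eq:damage} follows from the acceptance test,
because $8\theta\leq80\lambda\theta$.
\end{proof}

\begin{lemma}[Attachment]
\label{lem:attach}
Suppose that every label is used and step 3 terminates.  Then each $O_j$
is $4\ell$-shallow, and $O_j\setminus A_j\subseteq\sh(S_j)$.
\end{lemma}

\begin{proof}
We have $S_j\subseteq O_j$.  Each link in $S_j$ is connected, has at
most $2\ell$ states, and contains the common endpoint $Y$.  For the
first claim, it therefore suffices to join every state of $O_j$ to $S_j$
by a path in $O_j$ that lies in the tree of one cell.  Such a path has
fewer than $2\ell$ edges.

If a state is assigned through its nearest skeleton ancestor, every
state on the path to that ancestor is assigned to the same block.  Now
let $R_C$ be nonempty.  It is closed under taking ancestors, so it is a
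subtree containing the root of $C$.

In case (a), $R_C$ contains all heavy states of $C$.  The state $X_C$
lies on a skeleton, so it is light.  Its highest light ancestor belongs
to $S_{\sigma(C)}$ and has a heavy parent, which lies in $R_C$.

In case (b), let $x$ be the chosen state.  It is not the root, since
$R_C$ is nonempty.  Its proper ancestors are heavy and, by the choice of
$x$, lie on no skeleton.  Hence the parent of $x$ lies in $R_C$.  In
both cases, a tree edge joins $R_C$ to the skeleton of its block.

Finally, a state of $O_j\setminus A_j$ was assigned through an ancestor
in $S_j$, or through a heavy state of its cell in $S_j$.  Either way it
lies in $\sh(S_j)$.
\end{proof}

\subsection{Guarantee for the linking algorithm}

\begin{theorem}[Connected blocks with a flat spectrum]
\label{thm:main}
Assume \eqref{eq:assumption}, and let $\cC$ be the cells obtained from
any admissible forest.  With probability at least $1/2$,
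Algorithm~\ref{alg:link} returns an $\eta$-balanced partition
$\widehat{\cO}$ into $k$ connected, $4\ell$-shallow blocks such that
\begin{equation}
    \bigl\|Q_{\widehat{\cO}}PQ_{\widehat{\cO}}
      -(1-\kappa(\cC))\,Q_{\widehat{\cO}}\bigr\|\leq\eta .
    \label{eq:flat}
\end{equation}
Consequently, for all $t\geq1$,
\begin{equation}
    \gap(\widehat{\cO})\geq\kappa(\cC)-\eta,
    \qquad
    \dtv(G_{\widehat{\cO}}P,t)
    \leq\sqrt k\,\bigl(1-\kappa(\cC)+\eta\bigr)^{t-1}.
    \label{eq:main-rate}
\end{equation}
\end{theorem}

\begin{proof}
The conclusions of Lemmas~\ref{lem:labels} and~\ref{lem:skeletons} hold
together with probability at least $9/16$.  Assume that they do.  By
Lemma~\ref{lem:attach}, the blocks are $4\ell$-shallow and only states
of $U$ change label.  Thus $O_j\setminus U=A_j\setminus U$.  By
\eqref{eq:damage}, each class gains at most $\zeta/(3k)$ in mass and
loses at most $\zeta/(3k)$.  With \eqref{eq:label-mass}, this gives
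\begin{equation}
    |k\pi(O_j)-1|\leq2\zeta\leq\eta .
    \label{eq:final-mass}
\end{equation}

Consider the symmetric $k\times k$ matrices
\[
    N^A_{ij}:=\cQ(A_i,A_j),\qquad
    N^O_{ij}:=\cQ(O_i,O_j),\qquad
    N^-_{ij}:=\cQ(A_i\setminus U,A_j\setminus U).
\]
Both $N^A-N^-$ and $N^O-N^-$ have nonnegative entries.  Row $i$ of the
first sums to
\[
    \pi(A_i)-\cQ(A_i\setminus U,U^c)\leq\nu_i(U)\leq\frac{\zeta}{3k}.
\]
Row $i$ of the second sums to this quantity plus $\pi(O_i)-\pi(A_i)$,
which is at most $2\zeta/(3k)$ in total.  The norm of a symmetric
nonnegative matrix is at most its largest row sum.  Hence
$\|N^O-N^A\|\leq\zeta/k$.

Let $f$ be nonconstant, with value $g_j$ on $O_j$.  Adding a constant
changes neither $\cE(f)$ nor $\Var_\pi(f)$, so assume $\sum_jg_j=0$.  We
have
\[
    \cE(f)=\sum_j\pi(O_j)g_j^2-g^\top N^Og,
    \qquad
    \Var_\pi(f)=\min_{c\in\mathbb R}\sum_j\pi(O_j)(g_j-c)^2 .
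\]
By \eqref{eq:label-form}, \eqref{eq:final-mass} and the bound on
$N^O-N^A$,
\[
    \bigl|k\,\cE(f)-\kappa|g|^2\bigr|\leq6\zeta|g|^2,
    \qquad
    \bigl|k\Var_\pi(f)-|g|^2\bigr|\leq2\zeta|g|^2 .
\]
Since $\kappa\leq1$ and $\zeta\leq1/20$,
\[
    \Bigl|\frac{\cE(f)}{\Var_\pi(f)}-\kappa\Bigr|
    \leq\frac{8\zeta}{1-2\zeta}\leq\eta .
\]
This proves \eqref{eq:flat} and the bound on the gap.
Lemma~\ref{lem:basic}(b) gives the total-variation bound.
\end{proof}

By Lemma~\ref{lem:basic}(c), each lower bound on the gap in this paper
also holds for the additive mixture, with a loss of a factor $12$.

\subsection{Relation to the reverse normalized cut}

\citet[Section~5]{CW} show that minimizing the Frobenius distance from
$A_{\cO}$ to $\Pi$, for fixed $k$, amounts to maximizing
$\operatorname{Ncut}_P(\cO)=\sum_j\cQ(O_j,O_j^c)/\pi(O_j)$.  On
$\eta$-balanced partitions, this lies between $k\kappa(\cO)/(1+\eta)$
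and $k\kappa(\cO)/(1-\eta)$.  Being a trace, it controls only the
average eigenvalue of a given partition.  Its optimal value
nevertheless determines the optimal gap.

Let $\gamma_k^*(r)$ and $\kappa_k^*(r)$ be the maxima of $\gap(\cO)$ and
$\kappa(\cO)$ over $\eta$-balanced partitions into $k$ blocks that are
$r$-shallow.  Both are zero if there is no such partition.

\begin{corollary}[The best cut determines the best gap]
\label{cor:flat}
If $k\geq3$ and \eqref{eq:assumption} holds, then
\[
    \Bigl(1-\frac2k\Bigr)\gamma_k^*(\ell)
    \leq\kappa_k^*(\ell)
    \leq\gamma_k^*(4\ell)+\eta .
\]
\end{corollary}

\begin{proof}
The first inequality is Lemma~\ref{lem:basic}(a).  For the second, let
$\cO$ attain $\kappa_k^*(\ell)$.  Its blocks have mass at least
$1/(2k)\geq\mu$, so their shallow trees form an admissible forest.  The
cells refine $\cO$, whence $\kappa(\cC)\geq\kappa(\cO)$.  Apply
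Theorem~\ref{thm:main}.
\end{proof}

\section{General reversible chains}
\label{sec:general}

\subsection{Guarantee in terms of conductance}

For a general chain, its own trajectories supply the routing.

\begin{theorem}[Cheeger's inequality without the square]
\label{thm:cheeger}
There is an absolute constant $c>0$ with the following property.  Let
$P$ be ergodic and reversible, let $\varepsilon\in(0,1/2]$, and let
$k\geq2$ satisfy
\begin{equation}
    k\pi_{\max}\leq\frac{c}{\tmix}
    \Bigl(\frac{\varepsilon\Phi}{\tmix\,\Delta\log(2k)}\Bigr)^6 .
    \label{eq:range}
\end{equation}
Then there is an $\varepsilon$-balanced partition $\cO$ into $k$
connected blocks with
\[
    \gap(\cO)\geq(1-\varepsilon)\Phi(1/k)\geq(1-\varepsilon)\Phi
\]
and, for all $t\geq1$,
\[
    \dtv(G_{\cO}P,t)
    \leq\sqrt k\,\bigl(1-(1-\varepsilon)\Phi(1/k)\bigr)^{t-1}.
\]
\end{theorem}

\begin{proof}
Write $T=\tmix$.  Any two rows of $P^T$ are within $1/2$ in total
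variation.  Reversibility and the Cauchy--Schwarz inequality give the
standard bound
\[
    \frac{P^{2T}(x,y)}{\pi(y)}
    =\sum_z\frac{P^T(x,z)P^T(y,z)}{\pi(z)}
    \geq\Bigl(\sum_z\min\{P^T(x,z),P^T(y,z)\}\Bigr)^2\geq\frac14 .
\]
Let $\Gamma_{xy}$ be the set of states visited up to time $2T$ by the
chain started at $x$ and conditioned to be at $y$ at time $2T$.  The
left side of \eqref{eq:load} is at most four times the probability that
the stationary chain visits $z$ by time $2T$.  We thus have a routing of
length $\ell=3T$ and load $\rho=12T\pi_{\max}$.

Take $\eta=\varepsilon\Phi$.  For small enough $c$, \eqref{eq:range}
implies \eqref{eq:assumption}.  A breadth-first spanning tree is an
admissible forest.  Its cells have mass at most $2\Delta\mu\leq1/k$, so
\[
    \kappa(\cC)=\sum_C\cQ(C,C^c)\geq\Phi(1/k)\sum_C\pi(C)=\Phi(1/k).
\]
Since $\eta\leq\varepsilon\Phi(1/k)$, the result follows from
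\eqref{eq:main-rate}.
\end{proof}

We have $\Phi\geq1/(4\tmix)$ by \citet[Theorem~7.4]{LP}.  Condition
\eqref{eq:range} therefore permits blocks of mass $\pi_{\max}$ times a
polynomial in $\tmix$, $\Delta$, $\log n$ and $1/\varepsilon$.  When
$\pi$ is uniform, that polynomial bounds the number of states in each
block.

\subsection{Sharpness}

\begin{proposition}[Limits of connected blocks]
\label{prop:sharp}
Let $\varepsilon\in(0,1/10]$, and let $L\geq4$ be an integer.  There are
a constant $k_0$ and a sequence of ergodic reversible chains with
$n\to\infty$, $\Delta=4$, $\pi_{\max}\leq2/n$, $\Phi=\Omega(1/L)$ and
$\tmix=O_L(\log n)$, for which the following hold.
\begin{enumerate}
    \item[(a)] If $k_0\leq k\leq n/k_0$, every partition into $k$
    connected blocks of mass at most $2/k$ has gap at most
    $(1+5\varepsilon)\Phi(1/k)$.
    \item[(b)] Every partition into connected blocks of at most
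    $b\leq L/4$ states has gap at most $32b/L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are $\alpha=\alpha(\varepsilon)>0$ and an absolute $c_0>0$ such
that a random cubic graph on $N$ vertices has the following properties
with probability tending to one \citep[Section~4.6 and Chapter~7]{HLW}.
Every set of $s\leq\alpha N$ vertices has at least $(1-\varepsilon)s$
boundary edges, and every set of $s\leq N/2$ vertices has at least
$c_0s$.  Call such a graph the core, and attach a path of $L$ new
vertices to each core vertex.  Let $P$ be the lazy simple random walk on
the result.  There are $n=N(L+1)$ states and $m=N(2L+3)/2$ edges, and
each edge carries stationary flow $1/(4m)$ in each direction.

Let a set $S$ contain $s$ core vertices and meet $r$ attached paths
whose core vertex is not in $S$.  The degrees in $S$ sum to at most
$(2L+3)(s+r)$, and each of the $r$ paths contributes a boundary edge.
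Applying this to whichever of $S$ and $S^c$ has fewer core vertices
gives $\Phi=\Omega(1/L)$.  Cheeger's inequality then gives
$\tmix=O_L(\log n)$.

For (a), put $k_0=2L/\min\{\alpha,\varepsilon\}$.  If $\pi(S)\leq1/k$,
then $4s\leq N(2L+3)/k$, so $s\leq\alpha N$.  The same count gives
\[
    \Phi(1/k)\geq\frac{1-\varepsilon}{2(2L+3)} .
\]
On the other hand, $k$ connected blocks contain at least $n-k$ edges, so
at most $m-n+k=N/2+k$ edges are cut.  Since $k\leq\varepsilon N$,
\[
    \kappa(\cO)\leq\frac{N/2+k}{2m}
    \leq\frac{1+2\varepsilon}{2(2L+3)} .
\]
Also $2/k\leq\varepsilon$.  Lemma~\ref{lem:basic}(a) now bounds
$\gap(\cO)/\Phi(1/k)$ by
$(1+2\varepsilon)/(1-\varepsilon)^2\leq1+5\varepsilon$.

For (b), fix one attached path and measure height from its core vertex.
On each block contained in the new vertices of this path, let $f$ be the
least height in the block.  Let $f=0$ elsewhere.  The jumps of $f$ are
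at most $b$ and sum to at most $L$, so $\cE(f)\leq bL/(4m)$.  We have
$f\geq L/4$ on the upper half of the path, whose mass is at least
$L/(4m)$.  Also $f=0$ on a set of mass at least $1/2$.  Hence
$\Var_\pi(f)\geq L^3/(128m)$, which proves (b).
\end{proof}

For large $n$, these chains satisfy \eqref{eq:range} for all $k$ up to
$n$ divided by a power of $\log n$.  Part (a) thus shows that the
constant multiplying $\Phi(1/k)$ in Theorem~\ref{thm:cheeger} cannot be
improved.  Part (b) shows that a gap of order $\Phi$ can require blocks
with $\Omega(1/\Phi)$ states.

\subsection{Contrast with the classical inequality and with lifting}

Cheeger's inequality guarantees only a gap of $\Phi^2/2$ for $P$.
Proposition~\ref{prop:sharp}(b) with $b=1$ shows that this order is
attained by the chains above.  Theorem~\ref{thm:cheeger} reduces their
relaxation time from order $L^2$ to order $L$.

\citet{CLP} reach mixing time $1/\Phi$, up to a logarithmic factor, by
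lifting to a nonreversible chain on a larger state space.
Theorem~\ref{thm:cheeger} gives mixing time $O(\log(2k)/\Phi)$ on the
original space, and the chain of block labels is reversible.  Averaging
can also go further than lifting, since $\Phi(1/k)$ may be much larger
than $\Phi$.  The price is a conditional draw at every step.

\section{Spin systems}
\label{sec:spin}

Let $\X=\llbracket q\rrbracket^d$ with $q,d\geq2$, and let $\pi$ be any
positive distribution.  Assume that two states are neighbors exactly
when they differ in one coordinate.  This covers heat-bath and
single-site Metropolis dynamics, including the Ising and
variable-selection chains of \citet{CW}.  Write
\[
    a:=\sum_{x\in\X}\pi(x)\bigl(1-P(x,x)\bigr)
\]
for the stationary probability of moving.

\subsection{A tree that separates neighbors}

\begin{lemma}
\label{lem:tree}
There is a $(d+1)$-shallow spanning tree in which the ordered pairs of
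neighbors with a common ancestor other than the root carry total
stationary flow at most $8a/d$.
\end{lemma}

\begin{proof}
Choose the root $o$ uniformly.  Independently for each $x\neq o$, choose
a uniform coordinate among those where $x$ differs from $o$.  Reset it
to its value in $o$ to obtain the parent of $x$.

Fix neighbors $x,y$ that differ in coordinate $i$, and condition on $o$.
By symmetry, assume $y_i\neq o_i$.  Let $s$ be the number of other
coordinates where $x$ and $y$ differ from $o$.  A common ancestor must
agree with $o$ in coordinate $i$.  If it is not $o$, its distance $j$
from $o$ therefore lies between $1$ and $s$.

Reveal the path from $x$ to $o$.  Until it meets this path, the path
from $y$ evolves as an independent one.  The state of an independent
path at distance $j$ is uniform among $\binom{s+1}{j}$ states, while the
path from $x$ has one state at that distance.  The two paths thus meet
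before $o$ with probability at most
\[
    \sum_{j=1}^{s}\binom{s+1}{j}^{-1}\leq\frac4{s+1}.
\]
Indeed, the terms $j=1$ and $j=s$ equal $1/(s+1)$, and each other term
is at most $2/(s(s+1))$.  Since $s$ is binomial with parameters $d-1$
and $1-1/q$, we have $\E[1/(s+1)]\leq1/(d(1-1/q))\leq2/d$.  The expected
flow in question is at most $8a/d$, so some tree satisfies the bound.
\end{proof}

\subsection{Guarantee for single-site dynamics}

\begin{theorem}[Connected blocks are asymptotically optimal]
\label{thm:spin}
There is an absolute constant $c>0$ with the following property.  Let
$\eta\in(0,1/2]$ and $k\geq3$ satisfy
\begin{equation}
    k\pi_{\max}\leq\frac cd
    \Bigl(\frac{\eta}{qd^2\log(2k)}\Bigr)^6 .
    \label{eq:spin-range}
\end{equation}
Put $\gamma:=(1-8/d)a-2\eta$.  There is an $\eta$-balanced partition
$\cO$ into $k$ connected blocks such that, for all $t\geq1$,
\[
    \gap(\cO)\geq\gamma,
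    \qquad
    \dtv(G_{\cO}P,t)\leq\sqrt k\,(1-\gamma)^{t-1}.
\]
Conversely, every partition into blocks of mass at most $2/k$, connected
or not, has gap at most $a/(1-2/k)$.
\end{theorem}

\begin{proof}
We route through a random intermediate state, following \citet{VB}.
Draw $u$ uniformly from $\X$.  Change $x$ into $u$ one coordinate at a
time, in the order $1,\ldots,d$, and do the same for $y$.  Let
$\Gamma_{xy}$ be the set of states obtained; it has at most $2d+1$
elements.  If $x\sim\pi$, the state after $j$ changes equals a given $z$
with probability
\[
    q^{-j}\,\pi\bigl(\{x:x_i=z_i\text{ for all }i>j\}\bigr)
    \leq\pi_{\max}.
\]
This is therefore a routing of length $\ell=3d$ and load
$\rho=3d\pi_{\max}$.  As $\Delta\leq qd$, condition
\eqref{eq:spin-range} implies \eqref{eq:assumption} for small enough
$c$.

Cut the tree of Lemma~\ref{lem:tree} into cells.  Two neighbors in the
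same cell have the root of that cell as a common ancestor.  Either this
is not the root of the tree, or both states lie in the one cell that
contains the root of the tree.  That cell has mass at most
$2\Delta\mu\leq\eta$.  Hence $\kappa(\cC)\geq a-8a/d-\eta$, and
Theorem~\ref{thm:main} gives the first claim.  The converse follows from
Lemma~\ref{lem:basic}(a), because $\kappa(\cO)\leq a$ for every
partition.
\end{proof}

As an example, take heat-bath dynamics for the mean-field Ising model,
with fixed inverse temperature $\beta$ and field $h$.  Every single-spin
conditional probability is at least $p=(1+e^{2\beta+2|h|})^{-1}$.
Therefore $a\geq p$ and $\pi_{\max}\leq(1-p)^d$.  With $\eta=1/d$,
Theorem~\ref{thm:spin} gives exponentially many balanced, connected
blocks with gap $a-O(1/d)$, which is optimal up to $O(1/d)$.  For
$\beta>1$ and $h=0$, the gap of $P$ itself is exponentially small in $d$
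\citep{DLP}.  The argument uses no symmetry.  It applies to every binary
spin system whose single-spin conditional probabilities are bounded
below.

\section{Interpretation and limitations}
\label{sec:limits}

Our bounds count kernel iterations.  In stationarity, the current block
of an $\eta$-balanced partition has at most $(1+\eta)n/k$ states on
average.  For the largest $k$ allowed, this is polynomial when the chain
is local and rapidly mixing and $n\pi_{\max}$ is polynomial.  It can be
exponential when $\pi$ is far from uniform.  We do not claim a gain at
equal computational cost.

Connectivity lets each update work within one block once the partition
is known.  The construction of the partition still processes every
state, although it computes no eigenfunctions.

Some condition such as \eqref{eq:range} is necessary.  On a cycle of
length $n$, the lazy walk averaged over $k$ equal arcs has gap of order
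$1/(kn)$, whereas $\Phi$ has order $1/n$.  We have not optimized the
polynomial in \eqref{eq:range}.  For uniform targets and bounded degree,
it remains open whether blocks with about $1/\Phi$ states, the order of
the lower bound in Proposition~\ref{prop:sharp}(b), always suffice for a
gap of order $\Phi$.

\end{document}
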